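\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{bm}
\usepackage{braket}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof of the classical limit on learning single mode bosonic channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Squeezed light resolves the fine structure of a random displacement channel with exponentially fewer samples than classical light. Baiju \emph{et al.} quantified this advantage through an explicit lower bound that holds for all classical probes and all measurements. Their proof evaluates a quantum R\'enyi divergence by transforming to a thermal state and reordering products of unbounded operators. In this paper, we obtain the same bound, with the same constant, from one symmetry and the Cauchy--Schwarz inequality. When the displacement and the homodyne outcome are both scaled to unit variance, their joint density is symmetric, and its pointwise square root is the kernel of the operator square root of the null output state. The quantum calculation then reduces to the average of a product of two sines over a pair of correlated normal variables. The proof covers hypothesis testing and characteristic-function reconstruction, with classical or squeezed-vacuum probes.
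\end{abstract}

\maketitle

\section{Introduction}

A claim of quantum advantage in learning has two parts: a protocol that succeeds with few samples, and a proof that every protocol lacking some quantum resource needs many more. The second part is usually the harder one, since it must account for every measurement the competitor could make. If it is to be compared with an experiment, it must also come with explicit constants.

Random displacement channels are a central example in continuous-variable systems. Oh \emph{et al.}~\cite{oh} used channels with a three-peak characteristic function to show that learning without entanglement has a cost exponential in the number of modes, and Liu \emph{et al.}~\cite{liu} observed the resulting advantage optically. Exponential separations due to squeezing have been established for various sensing tasks by Cotler \emph{et al.}~\cite{cotler}, Kannan \emph{et al.}~\cite{kannan} and Mele \emph{et al.}~\cite{mele}. Baiju \emph{et al.}~\cite{baiju} studied displacements of one quadrature of one mode. Their main theorem is an explicit lower bound on the number of channel uses, exponential in the square of the Fourier frequency $\beta_0$ to be resolved, and it is the benchmark for their squeezed-light experiment.

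The proof in Ref.~\cite{baiju} rests on the sandwiched R\'enyi divergence of order two. It expresses the difference of the two output states through non-unitary conjugations of a Gaussian state, maps that state to a thermal state, and evaluates traces of four operator exponentials with the Baker--Campbell--Hausdorff formula. Additivity and data processing of the divergence then give the bound. More recently, Polloreno and Smith~\cite{polloreno} determined the worst-case cost of estimating one Fourier component under an energy constraint. For one-quadrature displacements they bound the Fisher information by rotating the environment of a channel dilation. With vacuum probes their result is asymptotically sharper for worst-case estimation. However, it holds up to unspecified constants and uses band-limited distributions, so it gives neither the explicit benchmark nor that bound for the Gaussian pair tested in the experiment. Can the explicit bound be reached without the operator calculation?

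Here we show that it can. In suitable units, the difference of the two $N$-copy output states is $RhR$, where $1+h$ is the classical likelihood ratio and the kernel of the positive operator $R$ is the square root of a normal density. The Cauchy--Schwarz inequality then bounds the performance of every measurement by a classical Gaussian average. No state is diagonalized or inverted, no property of a quantum divergence is needed, and all operators in the argument are bounded.

The contribution is this factorization and its use in place of the operator calculation. The pair of hypotheses and the two elementary reductions, from reconstruction to testing and from classical probes to vacuum, are those of Ref.~\cite{baiju}. The Cauchy--Schwarz step is a form of the known bound on trace distance by a quantum $\chi^2$ divergence~\cite{renner,temme,bertini}. All of these steps are proved below.

\section{Learning a Single Mode Channel}
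\label{sec:model}

We first recall the setting of Ref.~\cite{baiju}, and then choose the units in which its symmetry is visible.

\subsection{Channel, Probes and Tasks}

Let $D(x)$ translate the quadrature $\hat x$ by $x$, in units where the vacuum has variance one. A displacement distribution $p$ defines a channel and a characteristic function,
\begin{align}
\Lambda(\rho)&=\int p(x)\,D(x)\rho D^\dagger(x)\,dx,\\
\lambda(\beta)&=\int p(x)\,e^{2i\beta x}\,dx .
\end{align}
A protocol uses $\Lambda$ on $N$ modes and makes an arbitrary collective measurement, possibly with ancillas. Its probe is \emph{classical} if the joint input state is a probabilistic mixture of multimode coherent states, that is, if its Glauber--Sudarshan $P$ representation is nonnegative. We also consider protocols in which every input is the squeezed vacuum with $\hat x$ variance $a=e^{-2r}$. For classical probes we set $a=1$.

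Throughout, $\beta_0>0$, $\sigma_\beta>0$, $0<\epsilon_0\leq1/4$ and $0<\delta<1/2$.

\textit{Hypothesis testing:} The protocol must decide, with equal priors, between
\begin{align}
H_0:\quad p_0(x)&=\sqrt{2/\pi}\,\sigma_\beta\,e^{-2\sigma_\beta^2x^2},\\
H_1:\quad p_1(x)&=p_0(x)\,[1+4\epsilon_0\sin(2\beta_0x)].
\end{align}

\textit{Reconstruction task:} For every $p$, the protocol must estimate $\lambda(\beta)$ to within $\epsilon$ for all $|\beta|\leq\beta_0$, with success probability at least $1-\delta$.

\subsection{The Displacement--Outcome Symmetry}
\label{sec:symmetry}

Under $H_0$ the displacement $X$ is normal with variance $S=1/(4\sigma_\beta^2)$. Homodyne detection of a squeezed-vacuum probe would return $Y=X+Q$, with independent noise $Q\sim\mathcal N(0,a)$. We scale each variable by its own standard deviation,
\begin{equation}
U=\frac{X}{\sqrt S},\qquad V=\frac{Y}{\sqrt{S+a}},
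\label{eq:units}
\end{equation}
and put
\begin{equation}
b=\frac{\beta_0}{\sigma_\beta},\qquad
t=\sqrt{\frac{S}{S+a}}=\frac{1}{\sqrt{1+4a\sigma_\beta^2}} .
\label{eq:bt}
\end{equation}
The likelihood ratio $p_1/p_0$ becomes $1+4\epsilon_0\sin(bU)$. The variables $U$ and $V$ are jointly normal with unit variances and correlation $t\in(0,1)$, so their density is
\begin{equation}
\phi(u,v)=\frac{1}{2\pi\sqrt{1-t^2}}
\exp\!\left[-\frac{u^2-2tuv+v^2}{2(1-t^2)}\right].
\label{eq:phi}
\end{equation}
It is unchanged when displacement and outcome are exchanged. Moreover, a squeezed vacuum displaced along $\hat x$ has a positive wave function, which is therefore the square root of its homodyne density. This is why $\phi$ describes the whole quantum output and can constrain every measurement.

\section{Results}

We state the bound for hypothesis testing first (Result~1) and deduce from it the bound for reconstruction (Result~2).

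\subsection*{Result 1: Hypothesis Testing}

\begin{theorem}
\label{thm:test}
Suppose that a protocol with classical probes ($a=1$), or with squeezed-vacuum probes of variance $a$, distinguishes $H_0$ from $H_1$ with success probability at least $1-\delta$. Then
\begin{equation}
N\geq\frac{\log[1+4(1-2\delta)^2]}{\log(1+\chi)},
\label{eq:exact}
\end{equation}
where, with $b$ and $t$ as in Eq.~\eqref{eq:bt},
\begin{equation}
\chi=8\epsilon_0^2\left(e^{-(1-t)b^2}-e^{-(1+t)b^2}\right).
\label{eq:chi}
\end{equation}
In particular, since $\log(1+\chi)\leq\chi\leq8\epsilon_0^2e^{-(1-t)b^2}$,
\begin{multline}
N\geq\frac{\log[1+4(1-2\delta)^2]}{8\epsilon_0^2}\\
\times\exp\!\left[\frac{\beta_0^2}{\sigma_\beta^2}
\left(1-\frac{1}{\sqrt{1+4a\sigma_\beta^2}}\right)\right].
\label{eq:main}
\end{multline}
\end{theorem}

The proof occupies Sec.~\ref{sec:proof} of the Supplementary Material (SM). Because $\chi=16\epsilon_0^2e^{-b^2}\sinh(tb^2)$, Eq.~\eqref{eq:exact} also recovers the sharper form of the bound given in the supplement of Ref.~\cite{baiju}.

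\subsection*{Result 2: Reconstruction}

The following statement is Theorem~1 of Ref.~\cite{baiju}.

\begin{corollary}
\label{cor:recon}
Let $0<\epsilon<\epsilon_0(1-e^{-2\beta_0^2/\sigma_\beta^2})$. Every protocol that solves the reconstruction task with classical probes ($a=1$), or with squeezed-vacuum probes of variance $a$, obeys Eq.~\eqref{eq:main}.
\end{corollary}

\noindent\textit{Proof.}
The characteristic functions of $p_0$ and $p_1$ satisfy
\begin{align}
\lambda_1(\beta_0)-\lambda_0(\beta_0)
&=4\epsilon_0\,\E[e^{ibU}\sin(bU)]\nonumber\\
&=2i\epsilon_0(1-e^{-2b^2}).
\end{align}
These two values are more than $2\epsilon$ apart. Choosing the one nearer to the estimate of $\lambda(\beta_0)$ thus identifies the hypothesis with probability at least $1-\delta$, and Theorem~\ref{thm:test} applies.\hfill$\square$

\section{Conclusion \& Discussion}

We have derived the lower bound of Baiju \emph{et al.} from the symmetry of a bivariate normal density. The factorization also explains why the constants agree. For one channel use it reads $\rho_0=R^2$ and $\Delta:=\rho_1-\rho_0=RhR$, with $R\geq0$. The inverse square roots in the quantity $\Tr(\Delta\rho_0^{-1/2}\Delta\rho_0^{-1/2})$ computed in Ref.~\cite{baiju} therefore cancel, leaving $\E[h(U)h(V)]$.

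The objects involved are familiar in other settings. The kernel of $R$ is a Mehler kernel or, up to local squeezing, the wave function of a two-mode squeezed vacuum~\cite{weedbrook}. The identity $R=\sqrt{\rho_0}$ says that rescaled homodyne detection is the pretty good measurement~\cite{hausladen} for the null ensemble, in line with the Gaussian form of such measurements found by Mishra \emph{et al.}~\cite{mishra}. The average $\E[h(U)h(V)]$ is the Gaussian noise stability of $h$ at correlation $t$~\cite{odonnell}.

This last description gives a direct comparison with homodyne detection. The classical $\chi^2$ divergence of one homodyne outcome is the second moment of $\E[h(U)\mid V]$. It equals $\E[h(U)h(U')]$, where $U$ and $U'$ are conditionally independent copies given $V$ and hence have correlation $t^2$. The homodyne exponent in Eq.~(11) of Ref.~\cite{baiju} is accordingly $(1-t^2)b^2$, and the bound for arbitrary measurements results from replacing $t^2$ by $t$.

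The sinusoidal form of the alternative enters only in the final average. The key inequality, SM Eq.~\eqref{eq:key}, holds for any alternative with a bounded likelihood ratio, even one that correlates different channel uses. The argument does rely on a Gaussian null distribution and a Gaussian probe, and it does not address the general energy-constrained probes of Ref.~\cite{polloreno}.

\clearpage
\onecolumngrid
\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Notation and Conventions}

We write the wave function of each output mode in the coordinate $v=y/\sqrt{S+a}$ of Eq.~\eqref{eq:units}, where $y$ is the value of $\hat x$. This is a unitary rescaling, and it identifies the space of the $N$ outputs with $L^2(\mathbb R^N)$. A bounded function on $\mathbb R^N$ also denotes the operator of multiplication by that function. The vectors $\bm U,\bm V$ consist of $N$ independent pairs $(U_k,V_k)$, each with the density $\phi$ of Eq.~\eqref{eq:phi}.

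The Hilbert--Schmidt norm $\|A\|_2$ is the $L^2$ norm of the kernel of $A$. We use the standard facts that Hilbert--Schmidt operators $A,B$ satisfy
\begin{equation}
\Tr(AB)=\iint A(\bm u,\bm v)B(\bm v,\bm u)\,d\bm u\,d\bm v,
\qquad
|\Tr(AB)|\leq\|A\|_2\|B\|_2,
\label{eq:HS}
\end{equation}
and that $\Tr(AB)\geq0$ when $A,B\geq0$.

\section{Lower Bound on Sample Complexity}
\label{sec:proof}

We prove Theorem~\ref{thm:test} for squeezed-vacuum probes, including the vacuum $a=1$, and then pass to classical probes.

\subsection*{Squeezed-vacuum probes}

Let $\rho_j$ be the output of one channel use under $H_j$.

\medskip
\noindent\textit{(i) Factorization of the output states.}
Define
\begin{equation}
R(\bm u,\bm v)=\prod_{k=1}^N\sqrt{\phi(u_k,v_k)},
\qquad
h(\bm u)=\prod_{k=1}^N\left[1+4\epsilon_0\sin(bu_k)\right]-1 .
\end{equation}
Under $H_j$, $j\in\{0,1\}$, the vector $\bm u$ of scaled displacements has density $g(\bm u)[1+jh(\bm u)]$, where $g$ is the standard normal density on $\mathbb R^N$. Given $\bm u$, the output is a pure state whose wave function is a translated positive Gaussian. That wave function is the square root of the conditional homodyne density, namely $\bm v\mapsto R(\bm u,\bm v)/\sqrt{g(\bm u)}$. Averaging the corresponding projectors gives the kernel
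\begin{equation}
\rho_j^{\otimes N}(\bm v,\bm v')=\int R(\bm u,\bm v)\,[1+jh(\bm u)]\,R(\bm u,\bm v')\,d\bm u .
\end{equation}
We regard $R$ as an integral operator on $L^2(\mathbb R^N)$. Its kernel is symmetric, so
\begin{equation}
\rho_1^{\otimes N}-\rho_0^{\otimes N}=RhR .
\label{eq:RhR}
\end{equation}
We have $\|R\|_2=1$ because $\phi$ is a probability density. We also have $R\geq0$. Indeed,
\begin{equation}
\sqrt{\phi(u,v)}\;\propto\;
e^{-\frac{u^2}{4(1+t)}}\;
e^{-\frac{t(u-v)^2}{4(1-t^2)}}\;
e^{-\frac{v^2}{4(1+t)}},
\end{equation}
so $R=GCG$, where $G$ multiplies by a real Gaussian and $C$ convolves with a centered Gaussian. The latter has a positive Fourier transform, so $C\geq0$.

\medskip
\noindent\textit{(ii) The Cauchy--Schwarz inequality.}
On bounded self-adjoint operators, $\langle A,B\rangle:=\Tr(ARBR)$ is a real symmetric bilinear form. It is positive semidefinite, since $ARA\geq0$ and $R\geq0$. For any $-I\leq Z\leq I$, Eq.~\eqref{eq:HS} gives
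\begin{equation}
\langle Z,Z\rangle\leq\|ZR\|_2^2\leq1,
\qquad
\langle h,h\rangle=\iint h(\bm u)h(\bm v)R(\bm u,\bm v)^2\,d\bm u\,d\bm v=\E[h(\bm U)h(\bm V)].
\end{equation}
By Eq.~\eqref{eq:RhR} and the Cauchy--Schwarz inequality,
\begin{equation}
\left(\Tr\!\left[Z\left(\rho_1^{\otimes N}-\rho_0^{\otimes N}\right)\right]\right)^2
=\langle Z,h\rangle^2\leq\E[h(\bm U)h(\bm V)] .
\label{eq:key}
\end{equation}

\medskip
\noindent\textit{(iii) Evaluation of the two sides.}
For a single pair, $\sin(bU)$ and $\sin(bV)$ have mean zero, and $U\mp V$ is centered normal with variance $2(1\mp t)$. Hence
\begin{equation}
\E\big[(1+4\epsilon_0\sin bU)(1+4\epsilon_0\sin bV)\big]
=1+8\epsilon_0^2\,\E\big[\cos b(U-V)-\cos b(U+V)\big]
=1+\chi,
\end{equation}
with $\chi$ as in Eq.~\eqref{eq:chi}. Since the pairs are independent and $\E h(\bm U)=\E h(\bm V)=0$, the right side of Eq.~\eqref{eq:key} is $(1+\chi)^N-1$.

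Any decision procedure, including its ancillas and post-processing, is a two-outcome POVM $\{M_0,M_1\}$ on the $N$ outputs. With $Z=M_1-M_0$, its success probability is $\frac12+\frac14\Tr[Z(\rho_1^{\otimes N}-\rho_0^{\otimes N})]$. If this is at least $1-\delta$, the trace is at least $2(1-2\delta)$, and Eq.~\eqref{eq:key} yields
\begin{equation}
4(1-2\delta)^2\leq(1+\chi)^N-1 .
\end{equation}
This is Eq.~\eqref{eq:exact}.

\subsection*{Classical probes}

A classical probe is prepared by drawing amplitudes $\bm\alpha$ from its $P$ distribution and displacing the vacuum by $\bm\alpha$. Phase-space displacements commute up to a phase, so displacing before $\Lambda$ gives the same state as displacing after it. A receiver holding the $N$ outputs for vacuum inputs can therefore draw $\bm\alpha$, displace these outputs and any ancillary vacuum modes, and make the original measurement. This vacuum protocol has the same success probability as the classical one, so Eq.~\eqref{eq:exact} holds with $a=1$. The proof of Theorem~\ref{thm:test} is complete.\hfill$\square$

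\medskip
The last simulation can also be carried out one output at a time. The bound thus remains valid when each coherent amplitude is chosen from the results of earlier measurements.

\end{document}
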